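# Limits of Algorithms and Formulations for Network Diversion on Two-Layer Grids

Claude

*Autonomous unpublished manuscript*

The directed network-diversion problem (DND) asks for a cheapest minimal $s$-$t$ cut that contains a specified edge. Cullenbine, Wood and Newman give a polynomial-time algorithm for $s$-$t$ planar networks and a strengthened mixed-integer formulation for general ones. We bound how far either advance can be extended, using one fixed topology: the $n\times n\times 2$ grid with an edge in each direction between neighbors. This network is always feasible, and apart from the diversion edge we use only two weights, $1$ and $M$. We show that on this network (a) DND is strongly NP-complete and, unless P = NP, has no polynomial-time approximation within any factor computable in time polynomial in $n$; (b) DND can be solved in time $2^{O(n)}$ but, under the Exponential Time Hypothesis, cannot be approximated within such a factor in time $2^{o(n)}$; and (c) for some $c>0$ and all large $n$, every linear relaxation with at most $2^{cn^{1/7}}$ weight-independent inequalities has worst-case integrality ratio $2^{\Omega(n^{1/7})}$. Result (c) needs no complexity assumption. The lower bounds use unequal weights on antiparallel edges and do not apply to the undirected problem.

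**Keywords:** network diversion; bidirected graph; directed bond; inapproximability; extended formulation; duality gap

## 1. INTRODUCTION

### 1.1. Diversion in Two-Way Networks

In network diversion, an interdictor deletes edges at minimum cost so that travel from $s$ to $t$ stays possible, but only across a given diversion edge $e'$ (Curet [5]). Equivalently, the interdictor looks for a minimum-weight, minimal $s$-$t$ cut containing $e'$. Following Cullenbine, Wood and Newman [4], we write "DND" for the directed problem and "UND" for the undirected one.

This paper concerns *bidirected* networks, in which every edge has an antiparallel partner, possibly of a different weight. They model links that carry traffic both ways when the two directions can be closed separately. The grid and star-mesh test networks in [4] are built from such pairs.

Bidirected networks lie between the two standard cases, because their connectivity is undirected and only their costs have a direction. One might hope that this makes diversion tractable, at least on regular, nearly planar topologies. We show that it does not. The polynomial algorithm of [4, Corollary 6] covers a single grid with $s$ and $t$ on its boundary, but adding a second layer makes the problem inapproximable.

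### 1.2. Complexity

Two hardness proofs for DND appear in [4], and neither applies to bidirected networks. The first uses the theorem of Fortune et al. [8] to show that even feasibility is NP-complete. In a bidirected network, feasibility is an undirected two-paths problem and is polynomially solvable. The second is a reduction from VERTEX COVER. As Section 4 of [4] explains, that reduction fails once edges can be traversed both ways, because the links that carry information between gadgets also let the diversion path bypass gadgets.

Later work treats other restrictions. Bentert et al. [1, 2] solve UND on all planar graphs, and [2] lists general UND as open. Duan and Xu [7] prove logarithmic hardness of approximation for a three-terminal vertex-deletion problem. Duan [6] gives an $O(\sqrt{|V|})$-approximation for a directed three-terminal problem that corresponds to $e'$ entering $t$. We know of no published hardness-of-approximation result for bidirected DND.

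Our reduction permits bypasses, but arranges that the two sides of the cut cannot both use one. A bypass on one side then leaves the other side disconnected. This argument first shows that it is NP-complete to decide whether two given edges lie in a common directed bond (Theorem 1), which is the analog for cuts of the result in [8] on directed cycles. Heuer et al. [13] study that analogy, and Khachiyan et al. [16] prove hardness of enumerating directed bonds. Our use of a chain of clauses is standard in reductions for paths with forbidden pairs (Gabow et al. [9]).

A second idea is needed to reach the grid. Weights can contract a link, but they cannot remove one, since even a cheap link supplies connectivity. It is therefore not enough to draw the reduction inside the grid. We partition the whole grid, in a woven pattern, so that contraction produces exactly the required graph (Lemma 3).

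### 1.3. Existing Formulations

Curet's formulation, called $P_1$ in [4], couples a cut with one flow. The formulations $P_2$ and $P_2^+$ of [4] use two flows, and $P_2^+$ typically closes 10–50% of the duality gap of $P_1$ in the reported tests. Theorem 3 shows that further valid inequalities or extra variables cannot turn this into a guarantee. In the worst case, every polynomial-size relaxation whose constraints do not depend on the weights closes at most a $2^{-\Omega(n^{1/7})}$ fraction of that gap.

The proof combines our reduction with established methods: the factorization argument of Yannakakis [21] and the lifting of Sherali–Adams lower bounds (Chan et al. [3], Göös et al. [10, 11], Kothari et al. [17]). The lifting theorem in [17] is stated for inverse-polynomial additive error. We need exponentially small error, a regime studied by Hrubeš [14], so we prove the required estimate directly. We claim no novelty for the lifting method, and sharper general bounds (see the recent preprint [22]) may improve the exponent $1/7$.

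Section 2 gives definitions. Section 3 treats directed bonds, and Section 4 transfers that construction to the grid. Section 5 proves the lower bound for formulations, and Section 6 concludes. An appendix contains the lifting estimate.

## 2. PROBLEM DEFINITION

Let $G=(V,E)$ be a directed graph with source $s$, sink $t$ and diversion edge $e'=(i',j')$. Edge weights $w_e$ are positive integers, except that $w_{e'}=0$. The phrase "weights in $\{1,M\}$" refers to the edges other than $e'$.

A *feasible cut* is an inclusion-minimal $s$-$t$ cut that contains $e'$, and $z^*(w)$ is the least weight of a feasible cut. For $S\subseteq V$, $\delta^+(S)$ is the set of edges leaving $S$. The words "adjacent" and "connected" always ignore directions, and a vertex set is connected if it induces a connected subgraph.

**Lemma 1.** *In a connected bidirected graph, the feasible cuts are exactly the sets $\delta^+(S)$ such that $S$ and $T=V\setminus S$ are connected, $s,i'\in S$, and $j',t\in T$.*

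**Proof.** Such a set is an $s$-$t$ cut containing $e'$, and restoring any one of its edges creates an $s$-$t$ path.

Conversely, let $C$ be a feasible cut, and let $S$ be the set reachable from $s$ in $G-C$. Then $S$ is connected and $\delta^+(S)\subseteq C$. Minimality gives $\delta^+(S)=C$, so $i'\in S$ and $j'\in T$. Each component of $T$ is entered by some $e\in C$. Restoring $e$ creates a simple $s$-$t$ path, which stays in $T$ after crossing $e$. Hence every component of $T$ contains $t$. ∎

For $n\ge2$, the network $\Gamma_n$ has vertex set $\{0,\dots,n-1\}^2\times\{0,1\}$, with antiparallel edges between every two vertices at distance one. Its terminals occupy two opposite corners:
$$s=(0,n-1,0),\quad t=(0,n-1,1),\quad i'=(n-1,0,0),\quad j'=(n-1,0,1).$$
It has $10n^2-8n$ edges. Taking $S$ to be layer $0$ gives a feasible cut.

TWO-LAYER GRID DIVERSION
**Given:** Weights $w$ on $\Gamma_n$ and a threshold $W$.
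**Question:** Is $z^*(w)\le W$? ∎

Our reductions start from formulas in conjunctive normal form with no empty clause. Call such a formula *normal* if it has an even number of clauses and each variable $v$ has exactly three occurrences $p_v,q_v,r_v$, lying in three different clauses, with $r_v$ opposite in sign to both $p_v$ and $q_v$.

Any formula $\Phi$ with $L$ occurrences can be normalized by the usual copying argument (see Tovey [20]). Write each clause twice, and give each of the $2L$ occurrences its own variable. For the copies $v_1,\dots,v_a$ of each original variable, add the clauses
$$\neg v_1\vee v_2,\quad\dots,\quad\neg v_{a-1}\vee v_a,\quad\neg v_a\vee v_1 .$$
These force the copies to agree. The result is normal, has $2L$ variables and at most $4L$ clauses, and its satisfying assignments correspond to those of $\Phi$.

## 3. COMPUTATIONAL COMPLEXITY FOR DIRECTED BONDS

Partition the vertices of a connected digraph into two nonempty connected sets. If all edges between the sets point the same way, those edges form a *directed bond*.

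TWO-EDGE DIRECTED BOND
**Given:** A connected digraph $D$ and two of its edges.
**Question:** Does some directed bond contain both edges? ∎

Let $\Psi$ be a normal formula with clauses $1,\dots,k$ and variables $1,\dots,N$. Construct a digraph $D=D(\Psi)$ as follows.

1. **Begin:** Create vertices $g_0,\dots,g_k$ and $h_0,\dots,h_{2N}$, and one vertex for each occurrence.
2. For each occurrence $o$ in clause $i$, create edges $(o,g_{i-1})$ and $(o,g_i)$.
3. For each occurrence $o$, create edges $(h_j,o)$ for $j\in J(o)$, where
$$J(p_v)=\{2v-2,2v-1\},\quad J(q_v)=\{2v-1,2v\},\quad J(r_v)=\{2v-2,2v-1,2v\}.$$
4. Create an edge $(h_j,g_i)$ for every $i$ and $j$. **End.**

Call a partition $[S,T]$ of $V(D)$ *admissible* if both sides are connected, $g_0,g_k\in S$, and $h_0,h_{2N}\in T$. Call it *closed* if no edge goes from $S$ to $T$.

Step 4 is what controls bypasses. A closed partition cannot have both an $h$-vertex in $S$ and a $g$-vertex in $T$.

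**Lemma 2.** *Given a satisfying assignment of $\Psi$, the $g$-vertices and the true occurrences form the side $S$ of a closed admissible partition. Moreover, every admissible partition $[S,T]$ has the following properties.*

*(a) If all $h$-vertices lie in $T$, then all $g$-vertices lie in $S$, every clause has an occurrence in $S$, and some assignment makes all occurrences in $S$ true.*

*(b) If all $g$-vertices lie in $S$, then every $h$-vertex in $S$ has an edge into $T$.*

*(c) If the partition is closed, then all $h$-vertices lie in $T$.*

**Proof.** Consider a satisfying assignment. A true occurrence in clause $i$ joins $g_{i-1}$ to $g_i$. For each $v$, either $r_v$ is false or both $p_v$ and $q_v$ are false, so $h_{2v-2},h_{2v-1},h_{2v}$ are joined in $T$. Every occurrence is adjacent to a $g$-vertex and to an $h$-vertex, so both sides are connected. Every edge has an $h$-vertex as its tail or a $g$-vertex as its head, so the partition is closed.

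Now let $[S,T]$ be any admissible partition.

(a) A $g_0$-$g_k$ path in $S$ uses only edges from Step 2. It must therefore visit every $g_i$ and an occurrence of every clause. Consequently, an $h_0$-$h_{2N}$ path in $T$ uses only edges from Step 3. For each $v$, this path visits $r_v$ or visits both $p_v$ and $q_v$. Thus $S$ never contains two occurrences of one variable with opposite signs, and the required assignment exists.

(b) An $h_0$-$h_{2N}$ path in $T$ again uses only edges from Step 3, so it visits every $h_j$ with $j$ even. If $h_{2v-1}\in S$, the path can get from $h_{2v-2}$ to $h_{2v}$ only through $r_v$. Then $(h_{2v-1},r_v)$ is an edge into $T$.

(c) Suppose $h_j\in S$. Step 4 and closedness put every $g$-vertex in $S$. Part (b) then contradicts closedness. ∎

**Theorem 1.** *TWO-EDGE DIRECTED BOND is NP-complete, even for acyclic digraphs in which every directed path has at most two edges.*

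**Proof.** A partition is a certificate that can be checked in polynomial time. The digraph $D(\Psi)$ has the stated form. Its directed bonds containing $(h_0,g_k)$ and $(h_{2N},g_0)$ correspond to its closed admissible partitions. By Lemma 2, one exists if and only if $\Psi$ is satisfiable. ∎

## 4. COMPUTATIONAL COMPLEXITY FOR BIDIRECTED DND

### 4.1. Weaving the Construction into Two Layers

We represent each $g_i$ by a horizontal band and each $h_j$ by a vertical band. The bands pass alternately over and under one another, as in woven cloth. Every horizontal band then touches every vertical band, while no two parallel bands touch.

**Lemma 3.** *If $n\ge4\max\{k+1,2N+1\}$, one can construct in polynomial time a map $\pi:V(\Gamma_n)\to V(D)$ such that*

*(a) every class $\pi^{-1}(u)$ is nonempty and connected;*

*(b) distinct vertices of $D$ are adjacent if and only if their classes are adjacent; and*

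*(c) $\pi(s)=g_0$, $\pi(i')=g_k$, $\pi(j')=h_0$ and $\pi(t)=h_{2N}$.*

**Proof.** For $0\le i\le k$ and $0\le j\le2N$, *cell* $(i,j)$ consists of the vertices $(4i+a,4j+b,\lambda)$ with $0\le a,b\le3$. Write $A_{ij}(a,b)$ for the vertex with $\lambda\equiv i+j\pmod 2$, and $B_{ij}(a,b)$ for the vertex in the other layer. Each cell thus has an $A$-sheet and a $B$-sheet. Because the parity alternates, any edge between different sheets joins an $A$-vertex to a $B$-vertex.

Define $\pi$ as follows (see Fig. 1).

1. **Begin:** Assign all of $A_{ij}$ to $g_i$ and all of $B_{ij}$ to $h_j$.
2. For $j\ge1$, reassign $B_{ij}(1,0)$ to $g_i$.
3. For $i\ge1$, reassign $A_{ij}(0,2)$ to $h_j$.
4. For each occurrence $o$, say of variable $v$ in clause $i+1$, put $j=2v-1$. Reassign $A_{ij}(3,1)$ and $B_{ij}(3,1)$ to $o$. If $j-1\in J(o)$, also reassign $A_{ij}(3,0)$ to $o$. If $j+1\in J(o)$, also reassign $A_{ij}(3,2)$ and $A_{ij}(3,3)$ to $o$.
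5. Give each vertex $(x,y,\lambda)$ outside the cells the value of $(\min\{x,4k+3\},\min\{y,8N+3\},\lambda)$. **End.**

```
           A-sheet        B-sheet
a = 0      g g h g        h h h h
a = 1      g g g g        g h h h
a = 2      g g g g        h h h h
a = 3      o o o o        h o h h
```
FIG. 1. A cell $(i,j)$ with $i\ge1$ that holds an occurrence $o=r_v$. Here g means $g_i$ and h means $h_j$.

No variable occurs twice in a clause, so each cell holds at most one occurrence. The map used in Step 5 has connected preimages and sends adjacent vertices to equal or adjacent vertices. It therefore suffices to check (a) and (b) on the union of the cells.

For (a), the vertices of a sheet that are never reassigned form a connected set. In an $A$-sheet this holds because rows 1 and 2 are intact. In a $B$-sheet it holds because rows 0 and 2 and column 2 are intact. The vertex of Step 2 is adjacent to $A_{ij}(1,0)$ and $A_{i,j-1}(1,3)$, so it joins consecutive sheets of $g_i$. The vertex of Step 3 is adjacent to $B_{ij}(0,2)$ and $B_{i-1,j}(3,2)$, so it joins consecutive sheets of $h_j$. The class of an occurrence is a segment of one row together with one adjacent vertex.

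For (b), an edge between two vertices that are never reassigned either lies within a class or joins a $g$-class to an $h$-class. Every pair $g_i,h_j$ is joined, for example at $A_{ij}(2,2)$ and $B_{ij}(2,2)$. All neighbors of the vertices in Steps 2 and 3 belong to $g_i$ or $h_j$. Finally, the class of an occurrence $o$ in cell $(i,j)$ has exactly the following outside neighbors:

- vertices in its own cell, which belong to $g_i$ or $h_j$, with both classes represented;
- $A_{i+1,j}(0,1)$, which belongs to $g_{i+1}$;
- some vertices $B_{i+1,j}(0,b)$, which belong to $h_j$;
- $B_{i,j-1}(3,3)$, which belongs to $h_{j-1}$, if $j-1\in J(o)$; and
- $B_{i,j+1}(3,0)$, which belongs to $h_{j+1}$, if $j+1\in J(o)$.

These classes are precisely the neighbors of $o$ in $D$.

For (c), $k$ and $2N$ are even. Hence $s,i',j',t$ receive the values of $A_{0,2N}(0,3)$, $A_{k,0}(3,0)$, $B_{k,0}(3,0)$ and $B_{0,2N}(0,3)$, respectively. None of these is reassigned. ∎

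Call an edge $(u,v)$ of $\Gamma_n$ *light* if $(\pi(v),\pi(u))$ is an edge of $D$, and *heavy* otherwise. The heavy edges are those that lie within a class or follow the direction of an edge of $D$. The diversion edge is light.

**Proposition 1.** *The feasible cuts of $\Gamma_n$ with no heavy edge are exactly the sets $\delta^+(\pi^{-1}(S))$, where $[S,T]$ is a closed admissible partition of $D$.*

**Proof.** Take a feasible cut with no heavy edge, and consider its two sides from Lemma 1. Each class is connected by pairs of heavy edges, so it lies entirely on one side. By Lemma 3, the induced partition of $D$ is admissible. It is also closed, since an edge of $D$ from $S$ to $T$ would put a heavy edge in the cut.

Conversely, Lemma 3 lifts an admissible partition of $D$ to a partition of the kind described in Lemma 1. If the former is closed, all edges of the resulting cut are light. ∎

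### 4.2. Hardness of Approximation

**Theorem 2.** *Let $M=M(n)\ge10n^2$ be an integer computable in time polynomial in $n$. Given weights in $\{1,M\}$ on $\Gamma_n$, it is NP-hard to distinguish $z^*(w)<10n^2$ from $z^*(w)\ge M$. In particular, TWO-LAYER GRID DIVERSION is strongly NP-complete.*

**Proof.** Normalize a 3-SAT formula with $L$ occurrences, and apply Lemma 3 with $n=16L+4$. Give heavy edges weight $M$, and give light edges other than $e'$ weight 1.

If the formula is satisfiable, Lemma 2 and Proposition 1 supply a feasible cut of light edges, whose weight is below $10n^2$. Otherwise, every feasible cut contains a heavy edge. Membership in NP follows from Lemma 1, and the choice $M=10n^2$ gives strong NP-completeness. ∎

We use the Exponential Time Hypothesis (ETH) through its consequence that 3-SAT instances with $L$ occurrences cannot be decided in time $2^{o(L)}$ (Impagliazzo et al. [15]).

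**Corollary 1.** *Let $\rho(n)$ be a positive integer computable in time polynomial in $n$, and let $M=10n^2\rho(n)$. DND on $\Gamma_n$ with weights in $\{1,M\}$ has no $\rho(n)$-approximation algorithm that runs (a) in polynomial time, unless P = NP, or (b) in time $2^{o(n)}$, unless ETH fails.*

**Proof.** On the instances above, such an algorithm returns a cut of weight below $M$ exactly when the formula is satisfiable. Also, $n=O(L)$. ∎

Thus polynomially bounded weights exclude every polynomial ratio, and binary-encoded weights exclude ratios such as $2^{n^{100}}$. The running time in (b) is best possible.

**Proposition 2.** *DND on $\Gamma_n$ can be solved with $2^{O(n)}$ arithmetic operations.*

**Proof.** Consider partitions $[S,T]$ with an $s$-$i'$ path in $S$ and a $j'$-$t$ path in $T$. Every minimal $s$-$t$ cut inside such a $\delta^+(S)$ contains $e'$. Together with Lemma 1, this shows that $z^*(w)$ is the minimum of $w(\delta^+(S))$ over these partitions.

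Given $s,i'\in S$ and $j',t\in T$, the two paths exist if and only if some set of undirected links, none joining $S$ to $T$, has odd degree exactly at $s,i',j',t$. Process the $n$ rows of the grid in order. For each row, record the sides of its $2n$ vertices and the chosen links incident to them. There are $2^{O(n)}$ records, and each constraint or cost term involves at most two consecutive rows. Dynamic programming finds the optimum. ∎

### 4.3. Small Weights

On general bidirected graphs, a much smaller value of $M$ makes exact solution difficult.

**Corollary 2.** *Under ETH, DND on bidirected graphs with weights in $\{1,M\}$ cannot be solved in time $2^{o(|V|+M)}$.*

**Proof.** Give each edge of $D(\Psi)$ weight $M$, and add its reverse with weight 1. Put $s=g_0$, $t=h_{2N}$ and $e'=(g_k,h_0)$. By Lemma 1, feasible cuts correspond to admissible partitions. We count $e'$ with weight 1, which shifts all objective values equally.

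Let $n_g=k+1$, $n_h=2N+1$ and $M=n_g+n_h+7N+1$. A satisfying assignment gives a cut of weight at most $n_gn_h+7N$, because $p_v$, $q_v$ and $r_v$ contribute at most 2, 2 and 3.

Suppose $\Psi$ is unsatisfiable. Take an admissible partition with $a$ of the $h$-vertices in $S$ and $b$ of the $g$-vertices in $T$. Lemma 2(a) gives $a\ge1$. The cut has at least $\max\{a,b\}$ edges of weight $M$: Step 4 of the construction supplies $ab$ of them if $b\ge1$, and Lemma 2(b) supplies $a$ of them if $b=0$. Its weight is therefore at least
$$(n_g-b)(n_h-a)+M\max\{a,b\}\ \ge\ n_gn_h+(M-n_g-n_h)\max\{a,b\}\ >\ n_gn_h+7N.$$
Both $|V|$ and $M$ are linear in the size of the formula. ∎

### 4.4. Summary of Complexity Results

TABLE 1. Complexity of network diversion. An asterisk marks a result of this paper.

| Network | Complexity |
|---|---|
| Directed, general | Feasibility is NP-complete [4, 8] |
| Directed, acyclic | Strongly NP-complete [4] |
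| Directed, $s$-$t$ planar | Polynomial [4] |
| Undirected, planar | Polynomial [2] |
| Bidirected $n\times n\times2$ grid | Strongly NP-complete, and inapproximable unless P = NP\* |
| Bidirected $n\times n\times2$ grid | Time $2^{O(n)}$, and not $2^{o(n)}$ under ETH\* |
| Bidirected, weights in $\{1,M\}$ | Not time $2^{o(\lvert V\rvert+M)}$ under ETH\* |

## 5. LOWER BOUNDS FOR MATHEMATICAL-PROGRAMMING FORMULATIONS

### 5.1. Linear Relaxations

A *linear relaxation of size $R$* for $\Gamma_n$ is a polyhedron $P$ in variables $(\beta,\xi)$, described by $R$ inequalities and any number of equations. Here $\beta$ has one coordinate per edge, and $\xi$ is an arbitrary vector of auxiliary variables. We require only that the incidence vector $\beta$ of every feasible cut extend to a point of $P$. The relaxation yields the bound
$$z_P(w)=\inf\{w\cdot\beta:(\beta,\xi)\in P\}\le z^*(w).$$

The constraints may have arbitrary real coefficients and need not be efficiently computable, but the weights enter only through the objective. With the tie-breaking path penalty omitted, the relaxations of $P_1$, $P_2$ and $P_2^+$ are examples of size $O(n^2)$.

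**Theorem 3.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. For every linear relaxation $P$ for $\Gamma_n$ of size at most $2^{cn^{1/7}}$ and every integer $M\ge2$, there are weights $w$ in $\{1,M\}$ with*
$$z^*(w)\ge M\qquad\text{and}\qquad z_P(w)\le10n^2+2^{-cn^{1/7}}M .$$

### 5.2. Parity Systems

The proof uses the following form of a result of Grigoriev [12] and Schoenebeck [19].

**Proposition 3.** *There are constants $\gamma\in(0,1]$ and $\Delta$ such that, for every sufficiently large $\ell$, there is an unsatisfiable system of at most $\Delta\ell$ parity equations, each on three of the variables $\sigma_1,\dots,\sigma_\ell\in\{-1,1\}$, with the following property. Let $\operatorname{viol}(\sigma)$ count the violated equations. Some linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most $\gamma\ell$ satisfies (a) $\tilde{\mathbb E}[1]=1$, (b) $\tilde{\mathbb E}[\operatorname{viol}]=0$, and (c) $\tilde{\mathbb E}[\varphi]\ge0$ for every nonnegative function $\varphi$ of at most $\gamma\ell$ variables.*

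Write $[\ell]=\{1,\dots,\ell\}$ and $\chi_J(\sigma)=\prod_{i\in J}\sigma_i$. Extend $\tilde{\mathbb E}$ to all functions by setting $\tilde{\mathbb E}[\chi_J]=0$ for $|J|>\gamma\ell$. Applying (c) to $1\pm\chi_J$ for the smaller sets shows that $|\tilde{\mathbb E}[\chi_J]|\le1$ for all $J$. The function
$$\mu=\sum_{J\subseteq[\ell]}\tilde{\mathbb E}[\chi_J]\,\chi_J$$
therefore satisfies $|\mu|\le2^\ell$. Also, $\tilde{\mathbb E}[\varphi]=\mathbb E_\sigma[\mu(\sigma)\varphi(\sigma)]$ for uniform $\sigma$.

Put $d=\lfloor\gamma\ell/2\rfloor$. Fix an integer constant $K$ with $K^d\ge8^\ell$ for all large $\ell$, and put $m=16K\ell^2$.

A *pointer vector* is an element $x\in[m]^\ell$, and a *table* is an element $y\in\{-1,1\}^{[\ell]\times[m]}$. Together they select the assignment $y[x]=(y_{1,x_1},\dots,y_{\ell,x_\ell})$. For a real function $H(x,y)$, define
$$\Lambda(H)=\mathbb E_{x,y}\big[\mu(y[x])\,H(x,y)\big],$$
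with $x$ and $y$ independent and uniform. Since $y[x]$ is uniform,
$$\Lambda(1)=1\qquad\text{and}\qquad\Lambda\big(\operatorname{viol}(y[x])\big)=0. \tag{1}$$
The appendix proves that $\Lambda$ is almost nonnegative on products.

**Lemma 4.** *For all sufficiently large $\ell$, if $u(x)$ and $F(y)$ take values in $[0,1]$, then $\Lambda(uF)\ge-2^{-d}$.*

### 5.3. Proof of Theorem 3

We build one formula, then obtain a feasible cut from each pointer vector and a weight vector from each table.

*The formula.* Let $I_f$ be the set of three indices in equation $f$. The formula $\Phi$ has the clauses
$$\bigvee_{a\in[m]}X_{i,a}\qquad\text{for } i\in[\ell], \tag{2}$$
$$Q_{f,b}\ \vee\ \bigvee_{i\in I_f}\neg X_{i,b_i}\qquad\text{for each equation } f \text{ and } b\in[m]^{I_f}. \tag{3}$$
It has at most $\ell m+4\Delta\ell m^3=O(\ell^7)$ occurrences. Given large $n$, we can thus choose $\ell=\Omega(n^{1/7})$ so that Lemma 3 applies to the normalization $\Psi$ of $\Phi$.

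Each clause (3) has two copies in $\Psi$. In each copy, *mark* the occurrence that stands for $Q_{f,b}$. For every marked occurrence $o$, choose one edge $e_o$ from the class of $o$ to an $h$-class. These edges are light and distinct. By Lemma 2(c), the cut arising from a closed admissible partition $[S,T]$ contains $e_o$ if and only if $o\in S$.

*The weights.* For a table $y$, start with weight $M$ on heavy edges and weight 1 on light edges other than $e'$. Whenever the values $(y_{i,b_i})_{i\in I_f}$ violate $f$, raise to $M$ the weights of the two edges $e_o$ associated with $Q_{f,b}$. Call the result $w^y$.

We claim that $z^*(w^y)\ge M$ for every $y$. A cheaper feasible cut would contain no heavy edge and no raised edge. By Proposition 1, it would come from a closed admissible partition $[S,T]$. By Lemma 2, every clause of $\Psi$ has an occurrence in $S$, and some assignment makes all occurrences in $S$ true. This assignment satisfies $\Psi$, so it defines a satisfying assignment of $\Phi$.

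Using (2), choose $x$ with every $X_{i,x_i}$ true. The parity system is unsatisfiable, so $y[x]$ violates some equation $f$. Let $b$ be the restriction of $x$ to $I_f$. In either copy of the corresponding clause (3), the three negative literals are false, so the marked occurrence lies in $S$. Its raised edge is then in the cut, a contradiction.

*The cuts.* For a pointer vector $x$, make $X_{i,a}$ true exactly when $a=x_i$, and make $Q_{f,b}$ true exactly when $b$ is the restriction of $x$ to $I_f$. This satisfies $\Phi$. Lemma 2 and Proposition 1 give a feasible cut $C_x$ of light edges, and
$$w^y(C_x)=|C_x|-1+2(M-1)\operatorname{viol}(y[x]). \tag{4}$$

*The bound.* Let $P$ have size $R\le2^{d/3}$. Put $\eta=2^{-d/3}$ and $\theta=10n^2+\eta M$, and suppose that $z_P(w^y)\ge\theta$ for every $y$. Linear-programming duality gives multipliers $\lambda_0(y),\dots,\lambda_R(y)\ge0$ such that, throughout $P$,
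$$w^y\cdot\beta-\theta=\lambda_0(y)+\sum_{r=1}^R\lambda_r(y)\operatorname{slack}_r(\beta,\xi).$$

For each $x$, evaluate this identity at one fixed point of $P$ that represents $C_x$. Then add the nonnegative quantity $10n^2-|C_x|+1$ to both sides. By (4),
$$2(M-1)\operatorname{viol}(y[x])-\eta M=\sum_{r=1}^{R+2}u_r(x)F_r(y) \tag{5}$$
for some nonnegative functions $u_r$ and $F_r$.

Each product in (5) is at most $2M\Delta\ell$ everywhere. After rescaling its factors, it equals $2M\Delta\ell$ times a product covered by Lemma 4. Applying $\Lambda$ to (5) and using (1) gives
$$\eta\le2\Delta\ell\,(R+2)\,2^{-d}.$$
This is false for large $\ell$. Hence $z_P(w^y)<\theta$ for some $y$. Since $d=\Omega(n^{1/7})$, the theorem follows. ∎

### 5.4. The Fraction of the Duality Gap Closed

The strength of a formulation $P$ is measured in [4] by the following quantity, which we write as a fraction:
$$\zeta(P_1,P)=\frac{z_P(w)-z_{P_1}(w)}{z^*(w)-z_{P_1}(w)} .$$

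**Corollary 3.** *There is a constant $c'>0$ such that, for all large $n$ and every linear relaxation $P$ for $\Gamma_n$ of size at most $2^{c'n^{1/7}}$, some weights with $O(n^{1/7})$ bits each satisfy*
$$z_P(w)\le2^{-c'n^{1/7}}z^*(w)\qquad\text{and}\qquad\zeta(P_1,P)\le2^{-c'n^{1/7}} .$$

**Proof.** Take $c'=c/2$ and $\delta=2^{-c'n^{1/7}}$. Impose the constraints of $P$ and of the relaxation of $P_1$ together, sharing only the variables $\beta$. Apply Theorem 3 to the combined relaxation with $M=\lceil10n^2\,2^{cn^{1/7}}\rceil$. For large $n$, both $z_P(w)$ and $z_{P_1}(w)$ are at most $\delta z^*(w)$. Since $z_{P_1}(w)\ge0$, it follows that $\zeta(P_1,P)\le\delta$. ∎

Polynomially bounded weights already give large gaps. For any fixed integer $a\ge3$, taking $M=n^a$ in Theorem 3 gives $z_P(w)\le11n^{2-a}z^*(w)$ for large $n$.

## 6. CONCLUSIONS

Diversion remains hard when every link is two-way and the topology is a fixed grid of two layers. On that grid, approximation is NP-hard, the time bound $2^{O(n)}$ is optimal under ETH, and no polynomial-size, weight-independent relaxation can guarantee to close a fixed positive fraction of the duality gap of $P_1$.

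These are worst-case statements. They use a ratio $M$ between antiparallel weights that grows with the instance, so they do not conflict with the experiments in [4], whose weights lie between 1 and 5. They also do not settle UND or the case of a bounded ratio. Theorem 3 does not cover cutting planes generated for one particular objective, and we do not know whether its exponent $1/7$ can be raised to 1.

## APPENDIX: PROOF OF LEMMA 4

The value $\Lambda(uF)$ is linear in $u$, so we may assume that $u$ is the indicator of a set $\mathcal X\subseteq[m]^\ell$. The *density* of a subset of $[m]^\ell$ is its size divided by $m^\ell$.

*Partitioning the pointers.* We use the partition procedure of [10, 11]. While the remaining part $\mathcal X'$ of $\mathcal X$ has density greater than $K^{-d}$, choose an inclusion-maximal $I\subseteq[\ell]$ for which some $a\in[m]^I$ satisfies
$$\Pr_{x\in\mathcal X'}[x_I=a]\ge(K/m)^{|I|}.$$
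The empty set qualifies, so a choice exists. Remove the *piece* $\mathcal Y=\{x\in\mathcal X':x_I=a\}$.

The density of $\mathcal Y$ is at least $K^{-d}(K/m)^{|I|}$ and at most $m^{-|I|}$, so $|I|\le d$. Maximality of $I$ gives
$$\Pr_{x\in\mathcal Y}[x_J=b]\le(K/m)^{|J|}\qquad\text{for } J\subseteq[\ell]\setminus I,\ b\in[m]^J. \tag{6}$$

The set left at the end contributes at least $-2^\ell K^{-d}\ge-4^{-\ell}$ to $\Lambda(uF)$. It therefore suffices to show that every piece satisfies
$$\mathbb E_{x\in\mathcal Y}\,\mathbb E_y\big[\mu(y[x])F(y)\big]\ge-\tfrac13\,2^{-\ell}-\tfrac13\,2^{-d}. \tag{7}$$
Indeed, the densities of the pieces sum to at most 1, and $4^{-\ell}+\frac13 2^{-\ell}+\frac13 2^{-d}\le2^{-d}$.

*Fourier expansion.* Fix a piece $\mathcal Y$, with its $I$ and $a$. For $\alpha\in\{-1,1\}^I$, let $F_\alpha$ be $F$ with $y_{i,a_i}$ fixed to $\alpha_i$ for each $i\in I$, and let $p_\alpha$ be its mean. For $J\subseteq[\ell]\setminus I$ and $b\in[m]^J$, let $\widehat F_\alpha(J,b)$ be the Fourier coefficient of $F_\alpha$ at $\prod_{i\in J}y_{i,b_i}$. Put
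$$c_{\alpha,J}=\mathbb E_{x\in\mathcal Y}\,\widehat F_\alpha(J,x_J),$$
so that $c_{\alpha,\emptyset}=p_\alpha$.

Let $\mathbf 1_\alpha(\sigma)$ indicate that $\sigma_I=\alpha$. For each $x\in\mathcal Y$,
$$\mathbb E_y\big[F(y)\mid y[x]=\sigma\big]=\sum_\alpha\mathbf 1_\alpha(\sigma)\sum_{J\subseteq[\ell]\setminus I}\widehat F_\alpha(J,x_J)\,\chi_J(\sigma).$$
Hence the left side of (7) equals
$$\sum_\alpha\ \sum_{J\subseteq[\ell]\setminus I}c_{\alpha,J}\ \tilde{\mathbb E}[\mathbf 1_\alpha\chi_J]. \tag{8}$$

*Decay of the coefficients.* The hypercontractive inequality (O'Donnell [18, Chapters 9–10]) states that every real function $\varphi$ on a uniform Boolean cube satisfies
$$\sum_U\tau^{|U|}\widehat\varphi(U)^2\le\|\varphi\|_{1+\tau}^2\qquad\text{for } 0\le\tau\le1 .$$
Take $\tau=1/\ell$ and $\nu_\alpha=\|F_\alpha\|_{1+1/\ell}$. The squares of the degree-$j$ coefficients of $F_\alpha$ then sum to at most $\ell^j\nu_\alpha^2$. Because $0\le F_\alpha\le1$,
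$$\nu_\alpha\le p_\alpha^{\ell/(\ell+1)}\le\min\{1,\ 2p_\alpha+2^{-\ell}\}. \tag{9}$$
For the last inequality, consider separately $p_\alpha\ge2^{-\ell-1}$ and $p_\alpha<2^{-\ell-1}$.

There are at most $\ell^j$ sets $J$ of size $j$. By Cauchy–Schwarz and (6),
$$\sum_{|J|=j}|c_{\alpha,J}|\le\Big(\sum_{|J|=j}\sum_b\Pr_{x\in\mathcal Y}[x_J=b]^2\Big)^{1/2}\ell^{j/2}\nu_\alpha\le\Big(\frac{K\ell^2}{m}\Big)^{j/2}\nu_\alpha=4^{-j}\nu_\alpha. \tag{10}$$

*Terms with $|J|\le d$.* The functions $\mathbf 1_\alpha(1\pm\chi_J)$ are nonnegative and depend on at most $2d\le\gamma\ell$ variables. Thus $|\tilde{\mathbb E}[\mathbf 1_\alpha\chi_J]|\le\tilde{\mathbb E}[\mathbf 1_\alpha]$. The numbers $\tilde{\mathbb E}[\mathbf 1_\alpha]$ are nonnegative and sum to 1. By (9) and (10), these terms contribute to (8) at least
$$\sum_\alpha\tilde{\mathbb E}[\mathbf 1_\alpha]\big(p_\alpha-\tfrac13\nu_\alpha\big)\ge-\tfrac13\,2^{-\ell}.$$

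*Terms with $|J|>d$.* The function $\mathbf 1_\alpha\chi_J$ is an average of $2^{|I|}$ signed characters, so $|\tilde{\mathbb E}[\mathbf 1_\alpha\chi_J]|\le1$. There are at most $2^d$ choices of $\alpha$. By (9) and (10), these terms contribute at least
$$-2^d\sum_{j>d}4^{-j}=-\tfrac13\,2^{-d}.$$

Adding the two contributions proves (7). ∎
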